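\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\date{}

\begin{document}

\begin{flushleft}
{\Large\textbf{Limits on the irregularity of up and down states with noiseless depressing synapses}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

Synaptic noise combined with short-term depression has been proposed as the origin of power-law permanence times in cortical up states. We ask whether a broad spectrum of recovery times could take the place of the noise. We study a two-level version of the bistable rate model, in which the switching rates are arbitrary monotone functions of the total synaptic efficacy. The synapses are noiseless and depressing, of any finite number of types, with recovery rates and release fractions that are independent or, more generally, satisfy the FKG lattice condition. We prove that, in every stationary regime, a permanence time $T$ of finite mean $m>0$ obeys $\Pp(T\ge tm)\le 2e^{-t/17}$ and $\Pp(T<tm)\le Ct^{1/4}$, with $C$ an absolute constant. A power law of given exponent $\gamma>1$ that contains a given fraction of the up states therefore spans a bounded number of decades, however the synapses are tuned. For one synaptic type we obtain the sharp bound: the coefficient of variation is at most one. In contrast, suitably tuned noiseless facilitating synapses yield any exponent $\gamma>1$ over arbitrarily many decades.

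\section*{Author Summary}

Cortical activity alternates between up and down states, and the up states vary widely in duration. One explanation is that noise in depressing synapses spreads these durations over many scales. Since mixing many time constants is a familiar way of producing a power law, it is natural to suspect that diverse but noiseless synapses could do the same. For a two-level model, and under a condition on how the synaptic parameters vary together, we show that they cannot: the durations stay tied to their own mean. The reason lies in the sign of the plasticity. When depression is replaced by facilitation, a suitable mixture of time constants does give a power law.

\section*{Introduction}

Spontaneous alternation between high and low activity is seen in the cortex both {\em in vivo} and in slices \cite{steriade,sanchez}, and recurrent excitation with short-term depression is enough to generate it in models \cite{holcman}. Mejias, Kappen and Torres \cite{mkt} added noise to the depression variable of a bistable rate model and obtained permanence times distributed as $T^{-3/2}$ up to a cut-off. They concluded that the synaptic noise is indispensable. That conclusion rests on simulations with a single recovery time. It leaves open whether their result could be improved by removing the noise and enriching the synapses.

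There are reasons to think that it could. Sums of exponential processes give power-law adaptation \cite{drew}, long memory broadens residence times in simulated bistable systems \cite{khalighi}, and a slow fluctuating variable converts Arrhenius rates into power-law switching \cite{tu}. Slow synapses are driven by random transitions, so they fluctuate even when they have no noise of their own. On the other side, slow negative feedback is known to make timing more regular in particular models \cite{falcke}. The durations produced by a single fatigue variable have been examined in \cite{lim,daoduc,jercog}, and the stationary law of a two-state switch coupled to one deterministic variable is known explicitly \cite{boxma}. We know of no earlier bound on permanence times that is uniform over multiple time scales and over the switching rates.

In this work we prove such a bound for the two-level reduction of the model of \cite{mkt}, under a lattice condition on the synaptic parameters. Both tails of the permanence time are controlled by its mean alone (Theorem~\ref{main}), which limits the width of any power law with exponent $\gamma>1$ that holds a fixed share of the events (Corollary~\ref{window}). With one synaptic type, the exponential law of static synapses is exactly the most variable one (Theorem~\ref{single}). We also take up the role of facilitation, left open in \cite{mkt}, and construct noiseless facilitating synapses that give the $T^{-3/2}$ law over as wide a range as desired (Theorem~\ref{facil}).

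\section*{Methods}

Consider a population with firing rate $\nu$ and $n$ types of depressing synapses \cite{tm97},
\begin{align}
\frac{d\nu}{dt}&=-\nu+\nu_m\,{\cal S}[JY\nu-\theta_0]+\zeta(t),\qquad Y=\sum_{i=1}^n w_ix_i, \label{rate}\\
\frac{dx_i}{dt}&=r_i(1-x_i)-u_i\,\nu\,x_i . \label{std}
\end{align}
Here ${\cal S}$ is an increasing sigmoid, $J>0$ is the coupling and $\zeta$ is white noise. Type $i$ has weight $w_i>0$, recovery rate $r_i>0$ (the inverse of its recovery time) and release fraction $u_i>0$. For $n=1$ this is the model of \cite{mkt} with the synaptic noise switched off.

When the synapses are slow and $\zeta$ is weak, $\nu$ stays near one of two potential wells and occasionally jumps to the other. For $\nu>0$ the drift in (\ref{rate}) increases with the efficacy $Y$, so a larger $Y$ deepens the up well and makes the down well shallower. We idealize this picture as follows, and {\em all our results concern the idealized model}.

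The rate takes two values, $0\le\nu_-<\nu_+$, called down and up. The vector $x$ follows (\ref{std}) in the box $\prod_i[x_i^+,x_i^-]$, where $x_i^\pm=r_i/(r_i+u_i\nu_\pm)$. We write $\phi^+_t$ and $\phi^-_t$ for its flows in the up and down states. The up state ends at rate $k(Y)$ and the down state at rate $\lambda(Y)$, where
\[
k:\mathbb R\to[0,\infty]\ \text{ is nonincreasing},\qquad \lambda:\mathbb R\to[0,\infty]\ \text{ is nondecreasing}.
\]
Precisely, given the past, an up state entered at $x$ has a duration $T$ with
\begin{equation}
\Pp(T\ge t\mid x)=g_t(x):=\exp\Big(-\int_0^t k(Y(\phi_s^+x))\,ds\Big), \label{surv}
\end{equation}
and likewise for the down state. This covers Kramers rates for any potential with the above monotonicity. Infinite rates describe the forced transition that occurs when a well disappears.

The $j$th down state starts at $X_j$ and lasts $S_j$. It is followed by an up state that starts at $X_j'=\phi^-_{S_j}X_j$ and lasts $T_j$, so that $X_{j+1}=\phi^+_{T_j}X'_j$. A {\em stationary regime} is a stationary sequence $(X_j,S_j,X_j',T_j)_{j\in\mathbb Z}$ of this kind in which the durations are almost surely positive and have finite means $m_-=\E S_0$ and $m_+=\E T_0$. One exists, for instance, whenever $k$ and $\lambda$ are continuous, positive and finite, because $(X_j)$ is then a Feller chain on a compact set. We assume neither uniqueness nor ergodicity, and we often drop the index $0$. As the durations are positive, all visited states lie in the open box. There $Y$ strictly decreases along $\phi^+$ and strictly increases along $\phi^-$.

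We make one assumption on the heterogeneity. Regard the weights as a function $w$ on the plane, equal to $w_i$ at the distinct points $(r_i,u_i)$ and to zero elsewhere. We require the {\em lattice condition}
\begin{equation}
w(p)\,w(q)\le w(p\wedge q)\,w(p\vee q)\quad\text{for all }p,q, \label{lattice}
\end{equation}
where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. It holds if $r$ and $u$ are independent under $w$, with arbitrary marginals. In particular it holds for any spectrum of recovery times with a common release fraction. It also holds if $u_i$ is a nondecreasing function of $r_i$. We use it through the FKG inequality \cite{fkg}: under a finitely supported probability on the plane that satisfies (\ref{lattice}), any two coordinatewise nonincreasing functions have nonnegative covariance.

The derivation has four parts. We first compare the efficacy in the two states, and then bound its swing during one cycle. These two facts control long permanence times and, finally, short ones.

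\bigskip
\textit{A. The efficacy in the up and down states}
\bigskip

The following lemma combines two known ideas. The sign pattern of the inverse goes back to Kaluza \cite{kaluza}; versions for matrices not of convolution type are in \cite{liao,feng}. The resulting inequality is of the kind introduced by Zames and Falb \cite{zames} and by Willems and Brockett \cite{willems}. We include the proof.

\begin{lemma}\label{matrix}
Let $K$ be a finite lower triangular matrix whose entries $K_{jl}$, $l\le j$, are positive, nonincreasing in $j$ and nondecreasing in $l$. Suppose that
\begin{equation}
K_{jq}\,K_{j-1,l}\le K_{jl}\,K_{j-1,q}\qquad (l<q<j). \label{ratio}
\end{equation}
If $y=Kv$, and $f$ is nondecreasing and Lipschitz with $f(0)=0$, then $\sum_jv_jf(y_j)\ge0$.
\end{lemma}

\begin{proof}
Let $B=K^{-1}$ and fix a column $l$. For $j>l$ we have $\sum_{q=l}^jK_{jq}B_{ql}=0$, so $B_{l+1,l}<0$. For $j\ge l+2$, subtract from this equation $\varrho=K_{jl}/K_{j-1,l}$ times the equation for $j-1$:
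\[
K_{jj}B_{jl}=\sum_{l<q<j}(\varrho K_{j-1,q}-K_{jq})B_{ql}.
\]
The brackets are nonnegative by (\ref{ratio}). By induction, all off-diagonal entries of $B$ are nonpositive.

The row sums $R_j$ and column sums $Q_l$ of $B$ satisfy $\sum_qK_{jq}R_q=1$ and $\sum_qQ_qK_{ql}=1$. Subtracting consecutive equations gives
\[
K_{jj}R_j=\sum_{q<j}(K_{j-1,q}-K_{jq})R_q,\qquad K_{ll}Q_l=\sum_{q>l}Q_q(K_{q,l+1}-K_{ql}).
\]
The first row sum and the last column sum are positive, so by induction all these sums are nonnegative.

For $\theta\ge0$ let $A=\{j:y_j>\theta\}$. Then
\[
\sum_{j\in A}v_j=\theta\sum_{j\in A}R_j+\sum_l(y_l-\theta)\sum_{j\in A}B_{jl}\ \ge\ 0,
\]
because the inner sum is at least $Q_l$ when $l\in A$ and is nonpositive when $l\notin A$. Replacing $v$ by $-v$ shows that $\sum_{j:\,y_j<\theta}v_j\le0$ for $\theta\le0$. Integrating the two inequalities against $f'(\theta)\,d\theta$ proves the claim.
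\end{proof}

Let $\mu_+$ and $\mu_-$ be the distributions of $x$ over the time spent up and down:
\[
\mu_+(A)=\frac1{m_+}\E\int_0^T\mathbf 1_A(\phi_s^+X')\,ds,\qquad
\mu_-(A)=\frac1{m_-}\E\int_0^S\mathbf 1_A(\phi_s^-X)\,ds .
\]

\begin{lemma}\label{compare}
Assume (\ref{lattice}). Let $Z=Y\circ\phi^+_c$ or $Z=Y\circ\phi^-_c$, with $c\ge0$. For every bounded nondecreasing $f$,
\[
\int f(Z)\,d\mu_+\le\int f(Z)\,d\mu_- .
\]
\end{lemma}

\begin{proof}
Up to an additive constant, $Z=\sum_i\tilde w_ix_i$ with $\tilde w_i=w_ie^{-(r_i+u_i\nu_\pm)c}$. Put
\[
\bar\nu=\frac{m_+\nu_++m_-\nu_-}{m_++m_-},\quad v(t)=\bar\nu-\nu(t),\quad \bar x_i=\frac{r_i}{r_i+u_i\bar\nu},\quad \rho_i(t)=r_i+u_i\nu(t).
\]
Equation (\ref{std}) reads $\frac{d}{dt}(x_i-\bar x_i)=-\rho_i\,(x_i-\bar x_i)+u_i\bar x_i\,v$. Start the clock at the beginning of a down state. Then $Z(x(t))-Z(\bar x)$ differs by at most $\sum_i\tilde w_ie^{-r_it}$ from
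\[
y(t)=\int_0^tK(t,s)v(s)\,ds,\qquad K(t,s)=\sum_i\tilde w_iu_i\bar x_i\exp\Big(-\int_s^t\rho_i\Big).
\]

Fix a path and a uniform grid $t_j=j\Delta t$ on an interval $[0,t_*]$. The matrix $K_{jl}=K(t_j,t_l)$, $1\le l\le j$, has the positivity and monotonicity required in Lemma~\ref{matrix}. To check (\ref{ratio}), let
\[
W_i=\tilde w_iu_i\bar x_i\exp\Big(-\int_{t_q}^{t_{j-1}}\!\rho_i\Big),\quad
\alpha_i=\exp\Big(-\int_{t_l}^{t_q}\!\rho_i\Big),\quad
\beta_i=\exp\Big(-\int_{t_{j-1}}^{t_j}\!\rho_i\Big).
\]
Then (\ref{ratio}) says that $\sum W_i\beta_i\sum W_i\alpha_i\le\sum W_i\alpha_i\beta_i\sum W_i$. Both $\alpha$ and $\beta$ are nonincreasing in $(r,u)$. The weight $W$ is the product of $w$, a function of $r$, a function of $u$, and $1/(r+u\bar\nu)$. The last factor satisfies (\ref{lattice}), since for $r<r'$ and $u<u'$
\[
(r+u'\bar\nu)(r'+u\bar\nu)-(r+u\bar\nu)(r'+u'\bar\nu)=\bar\nu(r'-r)(u'-u)>0 .
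\]
Hence $W$ satisfies (\ref{lattice}), and the FKG inequality gives (\ref{ratio}).

Suppose first that $f$ is Lipschitz, and subtract a constant so that $f(Z(\bar x))=0$. Apply Lemma~\ref{matrix} to $v_l=\int_{t_{l-1}}^{t_l}v$. The kernel is Lipschitz and $v$ is bounded, so $y_j=y(t)+O(\Delta t)$ uniformly for $t\in[t_{j-1},t_j]$. Letting $\Delta t\to0$ gives $\int_0^{t_*}v\,f(Z(\bar x)+y)\,dt\ge0$. Therefore
\[
\int_0^{t_*}v(t)f(Z(x(t)))\,dt\ge-M,
\]
with $M$ independent of the path and of $t_*$. Take $t_*$ to be the end of the $N$th cycle. By stationarity, the expectation of the left side is
\[
N(\nu_+-\nu_-)\frac{m_+m_-}{m_++m_-}\Big(\int f(Z)\,d\mu_--\int f(Z)\,d\mu_+\Big).
\]
Letting $N\to\infty$ proves the claim for Lipschitz $f$. By bounded convergence it extends to indicators of half-lines, and hence to all bounded nondecreasing $f$.
\end{proof}

\bigskip
\textit{B. The swing of the efficacy}
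\bigskip

For the rest of this section we measure time spent up in units of $m_+$ and time spent down in units of $m_-$, rescaling $k$ and $\lambda$ accordingly. Thus $\E T=\E S=1$. We use the coordinates $z_i=(x_i-x_i^+)/(x_i^--x_i^+)\in(0,1)$, also for $X_j$ and $X_j'$, and absorb an additive constant of $Y$ into the rates. Then
\[
Y(z)=\sum_i\omega_iz_i,\qquad(\phi_t^+z)_i=z_ie^{-a_it},\qquad1-(\phi_t^-z)_i=(1-z_i)e^{-b_it},
\]
with $\omega_i,a_i,b_i>0$. The substitution $z\to1-z$ exchanges the two states and leaves Lemma~\ref{compare} unchanged. Since that lemma is our only use of the original parameters, every statement below has a {\em mirror image} with up and down exchanged.

For $\varepsilon>0$ define the levels
\[
\theta_\varepsilon=\inf\{y:k(y)\le\varepsilon\},\qquad\theta'_\varepsilon=\sup\{y:\lambda(y)\le\varepsilon\},
\]
which may be infinite, and let $\tau(z)=\inf\{s\ge0:Y(\phi_s^+z)\le\theta_\varepsilon\}$. In an up state entered at $z$, the switching rate is at most $\varepsilon$ before time $\tau(z)$ and exceeds $\varepsilon$ afterwards. So
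\begin{equation}
g_t(z)\ge e^{-\varepsilon t}\ \text{ for }t\le\tau(z),\qquad g_t(z)\le e^{-\varepsilon(t-\tau(z))_+}\ \text{ for all }t. \label{hazard}
\end{equation}
The up state can end above $\theta_\varepsilon$ only before time $\tau$, when its density is at most $\varepsilon g_s$. Hence, for $0<t\le\infty$,
\begin{equation}
\Pp\big(T<t,\ Y(X_1)>\theta_\varepsilon\big)\le\varepsilon\min(1,t),\qquad
\Pp\big(S<t,\ Y(X_0')<\theta'_\varepsilon\big)\le\varepsilon\min(1,t), \label{early}
\end{equation}
the second bound being the mirror image of the first.

Let $\Delta_i^-=(X_0'-X_0)_i$ be the recovery of type $i$ during the down state, and let $\Delta_i^+=(X_0'-X_1)_i$ be its depletion during the next up state. Then
\begin{equation}
0\le\Delta_i^+\le1-e^{-a_iT},\qquad0\le\Delta_i^-\le1-e^{-b_iS}. \label{swing}
\end{equation}
By stationarity $\E\Delta_i^+=\E\Delta_i^-$. Both are therefore at most $\kappa_i:=\min(a_i,b_i)$.

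The next lemma says that if typical cycles cross a band of efficacies, then no synaptic state can linger in that band under both flows.

\begin{lemma}\label{band}
Let $c,h>0$. Suppose that some state $z$ satisfies $Y(\phi_c^+z)>\theta$ and $Y(\phi_c^-z)<\theta'$. Let $G$ be an event of positive probability on which
\begin{equation}
Y(X_0)\le\theta,\qquad Y(X_0')\ge\theta',\qquad Y(X_1)\le\theta. \label{cross}
\end{equation}
If $\E[S\mid G]\le h$, $\E[T\mid G]\le h$ and $\E[\Delta_i^\pm\mid G]\le h\kappa_i$ for all $i$, then $c<2h$.
\end{lemma}

\begin{proof}
The hypotheses force $\theta$ and $\theta'$ to be finite. We have
\[
(\phi_c^-z-\phi_c^+z)_i=1-(1-z_i)e^{-b_ic}-z_ie^{-a_ic}\ge1-e^{-c\kappa_i},
\]
so $\theta'-\theta>\sum_i\omega_i(1-e^{-c\kappa_i})$. On the other hand, $\theta'-\theta\le\sum_i\omega_i\Delta_i$ on $G$, where $\Delta_i=(\Delta_i^++\Delta_i^-)/2$. By the hypotheses, (\ref{swing}) and Jensen's inequality,
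\[
\E[\Delta_i\mid G]\le\min\big(h\kappa_i,\ 1-\tfrac12e^{-h\kappa_i}\big)\le1-e^{-2h\kappa_i}.
\]
The last step uses $\frac12e^{-y}\ge e^{-2y}$ for $y\ge\log2$, and $y\le1-e^{-2y}$ for $0\le y\le\log2$, which follows from concavity. Comparing the two bounds on $\theta'-\theta$ gives $c<2h$.
\end{proof}

\bigskip
\textit{C. Long permanence times}
\bigskip

Take $\varepsilon=1/12$, $\theta=\theta_{1/12}$ and $\theta'=\theta'_{1/3}$. By (\ref{early}) and stationarity, the event (\ref{cross}) has probability at least $1-\frac2{12}-\frac13=\frac12$. It therefore meets the conditions of Lemma~\ref{band} with $h=2$, and we conclude that
\begin{equation}
Y(\phi_4^+z)>\theta\quad\Longrightarrow\quad Y(\phi_4^-z)\ge\theta'. \label{either}
\end{equation}
Define
\[
A_t=\{z:\tau(z)>t\}=\{z:Y(\phi_t^+z)>\theta\},\qquad F(t)=\Pp(X'\in A_t).
\]
Once a down state enters $A_t$ it cannot leave it, so the next up state starts in $A_t$. If $t\ge4$, then by (\ref{either}) the rate $\lambda$ exceeds $1/3$ from four time units after this entry onwards. The mean remaining down time after entry is thus at most $4+3$, and
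\[
\mu_-(A_t)\le7F(t)\qquad(t\ge4).
\]
For the up state, (\ref{hazard}) gives
\[
\mu_+(A_t)=\int_0^\infty\Pp\big(T\ge s,\ \tau(X')>t+s\big)\,ds\ \ge\ H(t):=\int_0^\infty e^{-\varepsilon s}F(t+s)\,ds .
\]
Thus $H\le1$ everywhere. By Lemma~\ref{compare}, $\mu_+(A_t)\le\mu_-(A_t)$, so $H\le7F$ on $[4,\infty)$. The function $H$ is absolutely continuous with $H'=\varepsilon H-F$. Consequently $H'\le(\frac1{12}-\frac17)H\le-H/17$ almost everywhere on $[4,\infty)$, and
\[
H(t)\le e^{-(t-4)/17}\qquad(t\ge0).
\]
We now use the second bound in (\ref{hazard}), substitute $F=\varepsilon H-H'$ and integrate by parts:
\begin{align*}
\Pp(T\ge t)&\le\E\,e^{-\varepsilon(t-\tau(X'))_+}=e^{-\varepsilon t}+\int_0^t\varepsilon e^{-\varepsilon(t-s)}F(s)\,ds\\
&\le(1+\varepsilon)e^{-\varepsilon t}+2\varepsilon^2\int_0^te^{-\varepsilon(t-s)}H(s)\,ds
\ \le\ \Big(\frac{13}{12}+\frac{17}{30}e^{4/17}\Big)e^{-t/17}.
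\end{align*}
The bracket is smaller than $2$, so
\begin{equation}
\Pp(T\ge t)\le2e^{-t/17}. \label{upper}
\end{equation}
The mirror image gives the same bound for $S$. In particular, $\E T^2$ and $\E S^2$ are at most $4\cdot17^2=1156$.

\bigskip
\textit{D. Short permanence times}
\bigskip

Inequality (\ref{upper}) does not yet exclude a wide power law lying far below the mean. We exclude it in three steps.

{\em Step 1: a short state is usually preceded by a short state.} For $t>0$ put $\hat g(z)=\exp[-t\,k(Y(\phi_t^+z))]$. The switching rate does not decrease during an up state, so $g_{2t}\le\hat g\le g_t$. Moreover, $g_t$ is nondecreasing along $\phi^-$, and $\hat g$ is a nondecreasing function of $Y\circ\phi_t^+$. By Lemma~\ref{compare},
\begin{equation}
\E[S\,(1-g_t(X'))]\le\int(1-g_t)\,d\mu_-\le\int(1-\hat g)\,d\mu_+\le\int(1-g_{2t})\,d\mu_+ . \label{chain}
\end{equation}
The identity $g_{s+t}(z)=g_s(z)\,g_t(\phi_s^+z)$ shows that
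\begin{equation}
\int g_t\,d\mu_+=\int_t^\infty\Pp(T\ge s)\,ds, \label{residual}
\end{equation}
so the right side of (\ref{chain}) is at most $2t$. Together with the mirror image, this gives
\begin{equation}
\E[S_0;\,T_0<t]\le2t,\qquad\E[T_{-1};\,S_0<t]\le2t. \label{short}
\end{equation}

{\em Step 2: short states contribute little to the mean swing.} We claim that, with $C_1=1159$,
\begin{equation}
\E[\Delta_i^+;\,T<t]\le C_1t^{1/3}\kappa_i,\qquad\E[\Delta_i^-;\,S<t]\le C_1t^{1/3}\kappa_i\qquad(0<t\le1). \label{flux}
\end{equation}
It suffices to prove the first bound. It is immediate from (\ref{swing}) with $a_i$ in place of $\kappa_i$, so we must prove it with $b_i$. The $j$th down state adds at most $b_iS_j$ to $z_i$, and the $j$th up state multiplies $z_i$ by $e^{-a_iT_j}$. Since $\sum_{j<0}T_j=\infty$ almost surely,
\[
\Delta_i^+\le b_i\sum_{j\le0}S_j\,e^{-a_i(T_j+\dots+T_{-1})}\,(1-e^{-a_iT_0}),
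\]
where the sum in the exponent is empty for $j=0$. Put $\delta=t^{1/3}$, and call $j$ {\em regular} if $T_j\ge\delta$ and $S_j\le1/\delta$.

On $\{T_0<t\}$ the index $0$ is not regular. For regular $j$ we have $S_j\le T_j/\delta^2$. Comparison with the integral of $e^{-a_is}$ gives $\sum_{j<0}T_je^{-a_i(T_j+\dots+T_{-1})}\le1/a_i$. So on this event the regular terms add up to at most $b_it/\delta^2=b_i\delta$.

For the other terms, take expectations and shift each index $j$ to $0$. Their total is at most
\[
b_i\,\E\Big[S_0\mathbf 1_{\{0\text{ not regular}\}}\sum_{l\ge0}e^{-a_i(T_0+\dots+T_{l-1})}(1-e^{-a_iT_l})\Big].
\]
The sum telescopes and is at most one. By (\ref{short}), what remains is at most $b_i(2\delta+\delta\,\E S^2)$. This proves (\ref{flux}).

{\em Step 3: short cycles must nevertheless cross a wide band.} Now take $\varepsilon=5$, $\theta=\theta_5$, $\theta'=\theta'_5$ and $c=1/5$. By (\ref{hazard}), an up state spends a mean time of at most $c+1/5=2/5$ in the set $\{Y\circ\phi_c^+\le\theta\}$. By Lemma~\ref{compare}, this set also has $\mu_-$-measure at most $2/5$. The mirror image of the first statement is $\mu_-\{Y\circ\phi_c^-\ge\theta'\}\le2/5$. Some state $z$ lies outside both sets, as required in Lemma~\ref{band}.

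For $0<t\le1$ put $s=t^{3/4}$ and $s'=t^{3/8}$. Let $G$ be the event that $T_0<t$, $S_0<s$ and (\ref{cross}) holds. If $T_0<t$ but $G$ fails, then at least one of the following occurs:
\begin{itemize}
\item $T_0<t$ and $S_0\ge s$;
\item $S_0<s$ and $T_{-1}\ge s'$;
\item $T_{-1}<s'$ and $Y(X_0)>\theta$;
\item $S_0<s$ and $Y(X_0')<\theta'$;
\item $T_0<t$ and $Y(X_1)>\theta$.
\end{itemize}
Bounding the first two events by (\ref{short}) and the last three by (\ref{early}), we get
\[
\Pp(T<t)\le\Pp(G)+\frac{2t}{s}+\frac{2s}{s'}+5(s'+s+t)\le\Pp(G)+19\,t^{1/4}.
\]
If $\Pp(G)>0$, then by (\ref{flux}) Lemma~\ref{band} applies with $h=C_1s^{1/3}/\Pp(G)\ge s$. It gives $1/5<2h$, that is, $\Pp(G)<10\,C_1t^{1/4}$. Hence $\Pp(T<t)\le Ct^{1/4}$ with $C=10\,C_1+19$. For $t>1$ this bound is trivial.

Returning to the original units, parts C and D prove our main result.

\begin{theorem}\label{main}
Consider the two-level model, and suppose that:
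\begin{itemize}
\item the synapses follow (\ref{std}), with any finite number of types satisfying (\ref{lattice});
\item the switching rate $k(Y)$ is nonincreasing and $\lambda(Y)$ is nondecreasing;
\item the system is in a stationary regime.
\end{itemize}
Then, for all $t>0$,
\[
\Pp(T\ge t\,m_+)\le2e^{-t/17},\qquad\Pp(T<t\,m_+)\le Ct^{1/4},
\]
where $C$ is an absolute constant. The same bounds hold for $S$, with $m_-$ in place of $m_+$.
\end{theorem}

\section*{Results}

The bounds of Theorem~\ref{main} contain no synaptic parameter. The recovery times may cover any number of decades, and the mean permanence time can be made as long as we like, but the distribution stays concentrated on the scale of that mean. The exponential form of the first bound is optimal. Indeed, a constant $k$, which is what static synapses give, yields $\Pp(T\ge tm_+)=e^{-t}$.

Together, the two bounds limit the range of a power law wherever it is located.

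\begin{corollary}\label{window}
Under the hypotheses of Theorem~\ref{main}, let $\gamma>1$. Suppose that on an interval $[t_0,\Lambda t_0]$ the law of $T$ has a density between $At^{-\gamma}$ and $2At^{-\gamma}$ for some $A>0$, and that this interval has probability at least $p>0$. Then
\[
\Lambda\le C_\gamma\,p^{-4}\log(2/p),
\]
where $C_\gamma$ depends only on $\gamma$.
\end{corollary}

\begin{proof}
We may assume $\Lambda\ge2$. The upper bound on the density gives $p\le2At_0^{1-\gamma}/(\gamma-1)$. The lower bound then gives, with $c_\gamma=(1-2^{1-\gamma})/2$,
\[
\Pp(t\le T<2t)\ge c_\gamma\,p\,(t/t_0)^{1-\gamma}\qquad(t_0\le t\le\Lambda t_0/2).
\]
At $t=t_0$, the second bound of Theorem~\ref{main} yields $t_0/m_+\ge c'_\gamma p^4$ for some $c'_\gamma>0$. At $t=\Lambda t_0/2$, the first bound yields $c_\gamma p\Lambda^{1-\gamma}\le2\exp(-c'_\gamma p^4\Lambda/34)$. Taking logarithms proves the claim.
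\end{proof}

For a single synaptic type, as in \cite{mkt}, the best possible constants can be found.

\begin{theorem}\label{single}
Let $n=1$. For any monotone rates as above and in any stationary regime,
\[
\E(T-t)_+\le m_+e^{-t/m_+}\quad(t\ge0),\qquad\operatorname{Var}T\le m_+^2 .
\]
Equality holds when $k$ is constant.
\end{theorem}

\begin{proof}
We use the units of part B. Fix a level $\theta$, and put $A=\{Y>\theta\}$, $p=\Pp(X'\in A)$ and $\ell=\lim_{y\downarrow\theta}\lambda(y)$. We claim that $\mu_-(A)\le p$. If $\ell=\infty$, then $\mu_-(A)=0$. Otherwise the down state ends at a rate of at least $\ell$ in $A$ and at most $\ell$ outside $A$, with no atom at the level $\theta$. Hence $\ell\mu_-(A)\le p$ and $\ell\mu_-(A^c)\ge1-p$. These give $(1-p)\mu_-(A)\le p\,\mu_-(A^c)$, which is the claim.

Thus $Y(X')$ stochastically dominates the law of $Y$ under $\mu_-$. For $n=1$, condition (\ref{lattice}) is automatic and $g_t$ is a nondecreasing function of $Y$. By Lemma~\ref{compare} and (\ref{residual}),
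\[
\Pp(T\ge t)=\E\,g_t(X')\ge\int g_t\,d\mu_-\ge\int g_t\,d\mu_+=\E(T-t)_+=:R(t).
\]
In the language of reliability theory, $T$ is new better than used in expectation, and the remaining step is classical \cite{barlow}. We have $R(0)=1$ and $R'\le-R$ almost everywhere. So $R(t)\le e^{-t}$, and $\E T^2=2\int_0^\infty R\le2$.
\end{proof}

As an illustration, suppose that the whole density of $T$ is proportional to $t^{-3/2}$ on $[1,q^2]$ and vanishes elsewhere. Then $\E T=q$ and $\E T^2=q(q^2+q+1)/3$. For one synaptic type, Theorem~\ref{single} requires $q^2-5q+1\le0$, so the range $q^2$ is less than $23$. This falls short of the two decades used in \cite{mkt} to identify a power law. For any number of types satisfying (\ref{lattice}), Theorem~\ref{main} at $t=0.8q$ requires $(0.8^{-1/2}-1)/(q-1)\le2e^{-0.8q/17}$. This fails for $q\ge170$, so the range is less than $3\cdot10^4$.

\subsection*{Further analysis}

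We now show that the conclusion depends on the sign of the plasticity. Keep the two-level model with $Y=\sum_iw_ix_i$, but replace (\ref{std}) by the standard equation for noiseless facilitation \cite{tpm},
\begin{equation}
\frac{dx_i}{dt}=r_i(u_i-x_i)+u_i\,\nu\,(1-x_i),\qquad0<u_i<1, \label{stf}
\end{equation}
on the box $[0,1]^n$. An exponential (Arrhenius) escape rate is enough for the construction.

\begin{theorem}\label{facil}
Let $\nu_-=0$ and $\nu_+,\beta>0$. For all $\gamma>1$, $L>0$ and $\eta>0$, there are finitely many synaptic types obeying (\ref{stf}) and (\ref{lattice}), rates $k(y)=k_0e^{-\beta y}$ and $\lambda(y)=\lambda_0$, a time unit $t_0$ and a stationary regime, such that the density $P$ of $T/t_0$ satisfies
\[
\left|\frac{P(t)}{(\gamma-1)(1+t)^{-\gamma}}-1\right|\le\eta\qquad(0\le t\le L).
\]
The down permanence times are exactly exponential.
\end{theorem}

\begin{proof}
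Frullani's formula gives
\[
\log(1+t)=\int_0^\infty(1-e^{-\alpha t})\,\frac{e^{-\alpha}}{\alpha}\,d\alpha .
\]
For $t\le L$ the integrand is continuous and bounded by $Le^{-\alpha}$. Riemann sums therefore provide functions $\psi(t)=\sum_{i=1}^nq_i(1-e^{-\alpha_it})$, with $q_i>0$ and distinct $\alpha_i>0$, that approximate $\log(1+t)$ uniformly on $[0,L]$. Choose $\psi$ so that
\[
P_*(t)=(\gamma-1)\,e^{-\psi(t)}\exp\Big(-(\gamma-1)\int_0^te^{-\psi}\Big)
\]
is within relative error $\eta/2$ of $(\gamma-1)(1+t)^{-\gamma}$ on $[0,L]$. Take $t_0>\max_i\alpha_i/\nu_+$ and set
\[
r_i=\frac{\alpha_i}{2t_0},\qquad u_i=\frac{r_i}{\nu_+},\qquad w_i=\frac{2q_i}{\beta(1-u_i)},\qquad k_0=\frac{\gamma-1}{t_0}\,e^{\beta\sum_iw_iu_i}.
\]
Then $u_i<1/2$, and (\ref{lattice}) holds because $u_i$ increases with $r_i$.

An up state entered at the resting point $x=u$ has $x_i(t_0t)=u_i+\frac12(1-u_i)(1-e^{-\alpha_it})$. In the time unit $t_0$ its switching rate is $(\gamma-1)e^{-\psi(t)}$, so its duration has density $P_*$.

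For each $\lambda_0>0$ there is a stationary regime, by the Feller property. In it, $S$ is exponential with rate $\lambda_0$ and $|X'_i-u_i|\le e^{-r_iS}$. Thus $X'\to u$ in probability as $\lambda_0\to0$. The conditional density of $T/t_0$ given $X'=x$ is continuous in $(x,t)$ on the compact set $[0,1]^n\times[0,L]$. Hence $P\to P_*$ uniformly on $[0,L]$, and a small enough $\lambda_0$ completes the proof.
\end{proof}

With $\gamma=3/2$, this reproduces the exponent of \cite{mkt} over arbitrarily many decades with no synaptic noise, and the power law holds all but an arbitrarily small fraction of the up states. The construction needs tuned weights and long down states.

\section*{Discussion}

Within the two-level model and under the lattice condition, the noise in the mechanism of \cite{mkt} cannot be traded for any mixture of depression time scales. The proof suggests why. A synaptic state that would sustain a long up state also ends the down state promptly, which is (\ref{either}). Depression ensures that such states are at least as common during down time as during up time, which is Lemma~\ref{compare}. Each additional mean duration then costs a fixed factor in probability. Under facilitation an up state becomes more stable as it ages, and this argument no longer applies.

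These results have an experimental reading. If the coefficient of variation of the up states is greater than one, they cannot come from a stationary two-level switch with monotone rates and a single noiseless depression variable. An additional ingredient is needed, such as synaptic noise, slowly varying input or facilitation.

Several limitations remain. First, the two-level model ignores motion inside the wells and the dependence of their position on $Y$. We have not proved corresponding bounds for the diffusion (\ref{rate}), where that motion can shape the permanence times \cite{daoduc}. Second, condition (\ref{lattice}) is used only to obtain (\ref{ratio}), and we do not know whether Theorem~\ref{main} holds without it. The uncovered cases include populations in which the synapses that release more also recover more slowly. Third, the constants of Theorem~\ref{main} are far from those of Theorem~\ref{single}, and $C$ is too large for direct comparison with data. When $\lambda$ is constant, $X'$ has law $\mu_-$, and (\ref{chain}) gives the much better bound $\Pp(T<tm_+)\le2t$. It would be interesting to know whether the coefficient of variation is at most one for every number of depressing types.

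\end{document}
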